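# The Monotonicity in $p$ of the Zeros of Minimal $L_p$ Polynomials for Ultraspherical Weights

Claude

*Autonomous unpublished manuscript*

Every positive zero of the monic polynomial of degree $n$ with least $L_p$ norm on $[-1,1]$ is shown to increase strictly with $p$, for $0<p<\infty$. The same holds for the weight $(1-x^2)^\alpha$ when $\alpha>-\frac12$. When $-1<\alpha<-\frac12$ the positive zeros decrease strictly for $p>-2\alpha-1$. The Jacobi weights for which all the zeros increase with $p$, in every degree, are also determined.

---

The Pólya algorithm [8] follows the parameters of a best $L_p$ approximation as $p\to\infty$. Fletcher, Grant and Hebden [3] proved that on a continuum these parameters are differentiable for $p\ge2$, and found their derivatives. Their formula does not reveal in which direction the parameters move, even in the oldest example, the approximation of $x^n$ on $[-1,1]$ by polynomials of lower degree. The error $P$ is then a multiple of the Chebyshev polynomial $U_n$ for $p=1$, of the Legendre polynomial for $p=2$, and of $T_n$ for $p=\infty$. In terms of the zeros $x_k$ of $P$, the formula of [3] reads

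$$\frac{dx_k}{dp}=\int_{-1}^1\frac{|P|^p\log|P|}{x-x_k}\,dx\bigg/\left((p-1)\int_{-1}^1\frac{|P|^p}{(x-x_k)^2}\,dx\right),\tag{1}$$

and the numerator has no evident sign. This paper determines the direction of motion for every degree and every ultraspherical weight.

Kroó and Peherstorfer [5] showed that the zeros interlace with those of $U_n$ and $T_n$, which compares a general exponent with $p=1$ and $p=\infty$. A. Markov's theorem and its $L_p$ versions (see [1, 5, 9]) describe the effect of changing the weight while $p$ is fixed. A comparison of the zeros for two arbitrary exponents does not appear to have been given before.

The closest work in method is that of Ortega-Cerdà, Radchenko and Seip [7]. They attach a conformal map to the extremal function for point evaluation in a Paley–Wiener space, and compare it with the map built from $|\sin\pi x|^p$. Lemma 2 and the periodic map of Lemma 3 below are polynomial counterparts of that construction, and no novelty is claimed for the device. It is used here to compare different exponents by means of Dirichlet's principle.

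Let $n\ge1$ and $w(x)=(1-x)^\alpha(1+x)^\beta$, where $\alpha,\beta>-1$. A real monic polynomial $P$ of degree $n$ is called *minimal* if it minimizes

$$M=\int_{-1}^1\rho(x)\,dx,\qquad \rho=|P|^pw.\tag{2}$$

Such polynomials exist by compactness. Put $a=\alpha+\frac12$ and $b=\beta+\frac12$. It is assumed throughout that

$$p>p_0=\max(0,-2a,-2b).\tag{3}$$

Since $p_0<1$, every $p\ge1$ is included. It will be seen that $P$ is unique and has simple zeros

$$1>x_1(p)>\dots>x_n(p)>-1.$$

This is classical for $p\ge1$; for earlier work on $p<1$ see [6]. If $\alpha=\beta=-\frac12$, it is also classical that $P=2^{1-n}T_n$ for all $p\ge1$. The other weights are the subject of the main result.

**THEOREM.** *Let $(\alpha,\beta)\ne(-\frac12,-\frac12)$, and let $p$ range over $(p_0,\infty)$.*

(i) *If $\alpha=\beta$, every positive zero of $P$ is a strictly increasing function of $p$ when $\alpha>-\frac12$, and a strictly decreasing function of $p$ when $\alpha<-\frac12$.*

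(ii) *All the zeros of $P$ increase strictly with $p$, for every $n$, if and only if $\alpha\ge-\frac12\ge\beta$.*

(iii) *The gaps $\operatorname{artanh}x_k-\operatorname{artanh}x_{k+1}$ decrease strictly with $p$ if $\alpha,\beta\le-\frac12$. If $\alpha,\beta\ge-\frac12$, they increase strictly in the range $p\ge2\max(\alpha,\beta)+1$.*

When $\alpha=\beta$, the nonzero coefficients of $P$ are, up to sign, the elementary symmetric functions of the squares of its positive zeros. Thus by (i) each coefficient of the best $L_p$ approximation to $x^n$ converges monotonically in the Pólya algorithm. For $w=1$, each positive zero lies between the corresponding zeros of $U_n$ and of the Legendre polynomial if $1<p<2$, and between those of the Legendre polynomial and of $T_n$ if $p>2$. The exponents $p=2,4,6,\dots$ show that the positive Gauss–Turán nodes increase with their multiplicity. The case $\alpha=\frac12$, $\beta=-\frac12$, $p\ge1$ of (ii) applies to the even extremal polynomial in Nikolskii's $(L_p,L_\infty)$ inequality for trigonometric polynomials (see [4, Section 4.10]).

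The proof rests on five lemmas. The maximum principle will always be applied to bounded functions, so that finitely many boundary points may be ignored.

**LEMMA 1.** *The zeros of a minimal polynomial are simple, lie in $(-1,1)$, and satisfy*

$$\int_{-1}^1\frac{\rho(t)}{t-x_k}\,dt=0,\qquad k=1,\dots,n.\tag{4}$$

*Proof.* As in Fejér [2], all the zeros lie in $[-1,1]$, since otherwise moving them to the nearest points of that interval would reduce $M$.

Let $g\ge0$ be integrable on $(0,T)$, with $g(t)\sim g_0t^{c-1}$ as $t\to0$, where $g_0>0$, $c>0$ and $2c+p>1$. For fixed $L>1$ and $\varepsilon\to0+$,

$$\int_0^T(|t-\varepsilon|^p-t^p)g(t)\,dt\le\varepsilon^{p+c}\left(g_0\int_0^L(|t-1|^p-t^p)t^{c-1}dt+o(1)\right),\tag{5}$$

because the integrand on the left is nonpositive for $t>L\varepsilon$. As $L\to\infty$, the integral on the right tends to $-\infty$ if $p+c\ge1$. If $p+c<1$ it tends to

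$$B(c,p+1)+B(-p-c,p+1)=B(c,p+1)\left(1-\frac{\sin\pi c}{\sin\pi(p+c)}\right),$$

where $B$ is the beta function. This is negative since $2c+p>1$. Hence the left side of (5) is negative for small $\varepsilon$.

If $P(1)=0$, apply this with $t=1-x$. Here $c\ge\alpha+1$, so $2c+p>1$ by (3), and replacing the factor $t$ of $P$ by $t-\varepsilon$ reduces $M$. The point $-1$ is treated likewise. At a multiple interior zero $x^*$ the same replacement works with $t=(x-x^*)^2$, for which $c\ge\frac12$. Finally, (4) is the equation $\partial M/\partial x_k=0$.

Some notation is needed for the next lemma. Put $x_0=1$, $x_{n+1}=-1$, $I_j=(x_{j+1},x_j)$ and $N=np+a+b$. By (3), $N>0$. Let $d(\eta)$ be the distance from $\eta$ to $\{0,\pi p,\dots,n\pi p\}$. Let $\lambda(\eta)=\log\cos d(\eta)$ if $d(\eta)<\pi/2$, and $\lambda(\eta)=-\infty$ otherwise. Define

$$\Omega_p(a,b)=\{\xi+i\eta:\ -\pi a<\eta<\pi(np+b),\ \ \xi>\lambda(\eta)\}.\tag{6}$$

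This domain is bounded by a straight lower side, a straight upper side, and arcs of the curves

$$\Gamma_j:\quad \xi=\log\cos(\eta-j\pi p),\quad|\eta-j\pi p|<\pi/2,\qquad j=0,\dots,n.$$

For $z$ in the upper half-plane $\mathbf H$ put

$$C(z)=\int_{-1}^1\frac{\rho(t)\,dt}{z-t},\qquad \ell(z)=p\sum_{k=1}^n\log(z-x_k)+\alpha\log(z-1)+\beta\log(z+1),$$

$$\zeta(z)=\ell(z)-\log\big(C(z)/\pi\big)-i\pi a.\tag{7}$$

The logarithms are principal, and $-\pi<\arg C<0$.

**LEMMA 2.** *The function $\zeta$ maps $\mathbf H$ conformally onto $\Omega_p(a,b)$. It carries $(1,\infty)$ to the lower side, $(-\infty,-1)$ to the upper side, and $I_j$ to the boundary arc on $\Gamma_j$. A harmonic branch $\chi$ of $\arg\big(\sqrt{z^2-1}\,\zeta'(z)\big)$ satisfies $|\chi|<\pi/2$ and has the boundary values*

$$\chi=0\quad\text{for }|x|>1,\qquad \chi=\operatorname{Im}\zeta-j\pi p\quad\text{on }I_j.\tag{8}$$

*Proof.* Let

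$$F(z)=(z^2-1)C(z)=\int_{-1}^1(z+t)\rho(t)\,dt+\int_{-1}^1\frac{(t^2-1)\rho(t)}{z-t}\,dt.$$

The second expression shows that $\operatorname{Im}F>0$ in $\mathbf H$. The function $(t^2-1)\rho(t)$ is absolutely continuous and vanishes at $\pm1$. Its derivative is $R\rho$, where

$$R(z)=2z+(z^2-1)\ell'(z)=(N+1)z+r_0+\sum_{k=1}^n\frac{r_k}{z-x_k}$$

for certain constants $r_k$. Integration by parts gives

$$F'(z)=M+R(z)C(z)-\int_{-1}^1\frac{R(z)-R(t)}{z-t}\rho(t)\,dt=R(z)C(z)-NM,$$

since by (4) the poles of $R$ contribute nothing to the integral. Therefore

$$\zeta'=\frac{NM}{F},\qquad \big(e^{-\zeta}\big)'=-\frac{NMe^{i\pi a}}{\pi}\,\frac{e^{-\ell(z)}}{z^2-1}.\tag{9}$$

In particular $\operatorname{Im}\zeta'<0$. Integration along segments shows that $\zeta$ is univalent (the Noshiro–Warschawski criterion).

By (7), $\operatorname{Im}\zeta$ equals $-\pi a$ on $(1,\infty)$ and $\pi(np+b)$ on $(-\infty,-1)$. Also $\zeta=N\log z+\log(\pi/M)-i\pi a+o(1)$ at infinity. On $I_j$ the boundary value of $C$ is $\pi\rho(\tau-i)$ with $\tau$ real, so (7) and (9) give

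$$\zeta=ij\pi p-\log(1+i\tau),\qquad \tau'=\frac{NM}{\pi(1-x^2)\rho}>0.\tag{10}$$

Thus $I_j$ is mapped monotonically onto an arc of $\Gamma_j$.

At each of $x_0,\dots,x_{n+1}$, the second expression in (9) has a power singularity, of order $\alpha+1$, $p$ or $\beta+1$. If the order is at least $1$, then $\operatorname{Re}\zeta\to-\infty$ at that point, and the two adjacent boundary arcs run off to infinity. If it is less than $1$, then $e^{-\zeta}$ has a finite limit, which is nonzero by (10). In that case $\zeta$ is continuous at the point, and the two adjacent arcs end at the only common point of the curves carrying them.

It follows that the finite boundary values of $\zeta$ form exactly the boundary of (6). The domains $\zeta(\mathbf H)$ and (6) thus have the same boundary. Both contain $\zeta(iy)$ for large $y$, so they coincide.

Finally, by (9) one may take $\chi=-\frac12\arg(z-1)-\frac12\arg(z+1)-\arg C$. This function is bounded, vanishes for real $|x|>1$, and equals $-\arctan\tau$ on $I_j$. Equation (8) follows from (10), and $|\chi|<\pi/2$ follows from the maximum principle.

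**COROLLARY.** *The minimal polynomial is unique.*

Indeed, if $\zeta$ and $\tilde\zeta$ belong to two minimal polynomials, then $\tilde\zeta^{-1}\circ\zeta$ is an automorphism of $\mathbf H$ preserving $(1,\infty)$ and $(-\infty,-1)$. It is therefore the identity, and the intervals $I_j$ agree.

Different exponents will be compared in a common variable $\omega=u+iv$, $u>0$. For any $p>0$ put

$$Z_p(\omega)=-\log\left(\int_\omega^{+\infty}\cosh^{-p}t\,dt\bigg/\int_0^\infty\cosh^{-p}t\,dt\right),\tag{11}$$

with the branches that are real for $v=0$.

**LEMMA 3.** *The function $Z_p$ maps the half-plane $u>0$ conformally onto the domain $\xi>\lambda(\eta)$, where $d(\eta)$ now denotes the distance to $\pi p\mathbb Z$. It carries each half-line $v=j\pi/2$ into the line $\eta=j\pi p/2$, and $Z_p(\omega+i\pi)=Z_p(\omega)+i\pi p$.*

*The function $\kappa=\arg Z_p'$ is bounded, and is odd and $\pi$-periodic in $v$. It equals $\operatorname{Im}Z_p-j\pi p$ for $u=0$, $|v-j\pi|<\pi/2$. In the half-strip $0<v<\pi/2$ one has $\kappa>0$, and $\operatorname{Im}Z_p(\omega)$ increases strictly with $p$.*

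*Proof.* Apply Lemma 2 with $n=1$ and $a=b=0$. Then $P(x)=x$ by uniqueness, and $\zeta(1)=0$. The substitution $z=\cosh\omega$ maps the half-strip $0<v<\pi$ onto $\mathbf H$, and (9) gives $\zeta(\cosh\omega)=Z_p(\omega)$. On the imaginary $z$-axis $C$ is purely imaginary, so $\operatorname{Im}\zeta=\pi p/2$ there. Reflection in the lines $v=j\pi$ now proves the mapping statements.

In the half-strip $0<v<\pi$ one has $\kappa=\chi(\cosh\omega)$, and $\kappa=0$ on $v=\pi/2$. The assertions about $\kappa$ follow from (8), reflection and the maximum principle.

The function $\operatorname{Im}Z_p$ is bounded and harmonic in $0<v<\pi/2$. Its values on the sides $v=0$, $v=\pi/2$ and $u=0$ are respectively

$$0,\qquad \frac{\pi p}2,\qquad \arctan\left(\int_0^v\cos^{-p}t\,dt\bigg/\int_0^\infty\cosh^{-p}t\,dt\right).$$

The last two increase strictly with $p$, and the maximum principle completes the proof.

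For $a,b\in(-p/2,p/2]$, it follows that $Z_p$ maps

$$D_p(a,b)=\{\omega:\ u>0,\ \ \operatorname{Im}Z_p(\omega)>-\pi a,\ \ \operatorname{Im}Z_p(\omega-in\pi)<\pi b\}\tag{12}$$

onto $\Omega_p(a,b)$. Under $Z_p^{-1}\circ\zeta$, the interval $(-1,1)$ corresponds to a segment of the imaginary axis. The zero $x_k$ corresponds to $i(k-\frac12)\pi$, *which does not depend on $p$*. Only the lower and upper sides of (12) can move.

**COROLLARY.** *Let the exponent in (12) be raised from $p$ to $q$. The upper side does not move if $b=0$, or if $b$ is kept equal to half the exponent. It moves strictly inward if $b>0$ is fixed, and strictly outward if $b<0$ is fixed. The same statements hold for the lower side and $a$.*

In the first two cases the side is $v=n\pi$ or $v=(n+\frac12)\pi$. In the others it is a translate, or a reflected translate, of the level curve $\operatorname{Im}Z_p=\pi|b|$ in $0<v\le\pi/2$. By Lemma 3, the curve for $q$ lies strictly between the curve for $p$ and the real axis.

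The zeros will be located by capacities. Let $J_0,J_1$ be real intervals with disjoint closures in the extended line. Let $\Phi$ map $\mathbf H$ conformally onto a rectangle, with $J_0$ and $J_1$ going to the sides $\operatorname{Re}\Phi=0$ and $\operatorname{Re}\Phi=1$. The *potential* is $U=\operatorname{Re}\Phi$, and $\operatorname{cap}(J_0,J_1)$ is its *energy* $\iint|\nabla U|^2$.

A locally Lipschitz function on $\mathbf H$ is *admissible* if it tends to $0$ at the points of $J_0$ and to $1$ at the points of $J_1$, with finitely many exceptions. Dirichlet's principle states that $U$ is the unique admissible function of least energy. (It follows from Schwarz's inequality on the horizontal lines of the rectangle.) These notions are conformally invariant, and the capacity increases strictly when either interval is enlarged. Functions will be transferred between the variables $z$, $\zeta$ and $\omega$ without change of name.

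When $a>p/2$, the representation (12) is no longer available. The last two lemmas replace it, and are valid for all $a>0$.

**LEMMA 4.** *Let $a>0$, and let either $b\le0$ or $b=p/2$. Then the potential $U$ of $J_0=(x_k,1)$, $J_1=(-\infty,-1)$ is nondecreasing along the half-line $\eta=0$, $\xi>0$ in $\Omega_p(a,b)$.*

*Proof.* Here $\Phi'$ is a positive multiple of $\big((z^2-1)(z-x_k)\big)^{-1/2}$, so that

$$\frac{\partial U}{\partial\xi}=\operatorname{Re}\frac{\Phi'}{\zeta'},\qquad \arg\frac{\zeta'}{\Phi'}=\chi+\tfrac12\arg(z-x_k).$$

This argument exceeds $-\pi/2$, and it is at most $A=\chi+\frac12\arg(z-x_1)$. It therefore suffices to show that $A\le\pi/2$ on $\eta=0$.

Suppose that $\psi$ is a bounded superharmonic function on $\Omega_p(a,b)$ which vanishes for $\eta\le0$, and whose boundary values satisfy

$$\psi=0\ \text{ on }(x_1,\infty),\qquad \psi\ge\chi\ \text{ on }(-\infty,x_1).\tag{13}$$

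Then $A-\psi$ is bounded and subharmonic, with boundary values at most $\pi/2$, and the required inequality follows. It remains to construct $\psi$. Note that by (8) and Lemma 3, $\kappa=\chi$ on $(-1,x_1)$.

If $b=p/2$, take $\psi=\kappa$ for $v>\pi/2$ and $\psi=0$ elsewhere. Near $v=\pi/2$ this function is $\min(\kappa,0)$, so it is superharmonic. It vanishes on the upper side $v=(n+\frac12)\pi$, and (13) holds.

If $b\le0$, let $\psi$ be the bounded harmonic function in the half-strip $u>0$, $0<v<n\pi$ whose boundary values are $\kappa(iv)$ for $\pi/2<v<(n-\frac12)\pi$, and zero on the rest of the boundary. Both $\psi$ and $\kappa$ are odd about the line $v=n\pi/2$. In the part $v<n\pi/2$ the function $\kappa-\psi$ has nonnegative boundary values, so it is nonnegative there. Hence $\psi\le\kappa=0$ on $v=\pi/2$. The maximum principle and oddness now give

$$\psi\le0\ \text{ for }0<v<\pi/2,\qquad \psi\ge0\ \text{ for }(n-\tfrac12)\pi<v\le n\pi.$$

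Restrict $\psi$ to $D_p(0,b)$, transfer it to $\Omega_p(0,b)$, and extend it by zero to $\eta\le0$. By the first inequality the extension is superharmonic. By the second, $\psi\ge0=\chi$ on $(-\infty,-1)$. On $(-1,x_n)$ one has $\chi\le\pi b\le0=\psi$, and on $(x_n,x_1)$ one has $\psi=\chi$. Thus (13) holds.

For $a>0$, the part $E$ of $\Omega_p(a,b)$ in $\eta<0$ does not depend on $p$. By (6) and Lemma 3 it is the image under $Z_{2a}$ of the half-strip $-\pi/2<v<0$. Hence

$$\sigma=\log\cosh Z_{2a}^{-1}(\zeta)$$

maps $E$ conformally onto the strip $S=\{-\pi/2<\operatorname{Im}\sigma<0\}$. The half-line $\eta=0$ goes to the positive real axis, the arc of $\Gamma_0$ goes to the negative real axis, and the lower side goes to $\operatorname{Im}\sigma=-\pi/2$. The point $\omega=u>0$ of $D_p(0,b)$ is attached to the point

$$\sigma_p(u)=\log\cosh Z_{2a}^{-1}(Z_p(u))$$

of the boundary of $S$. Each $\sigma_p$ is an increasing analytic bijection of $(0,\infty)$.

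For a probability measure $\mu$ on $(0,\infty)$ without atoms, let $V_\mu$ be the bounded harmonic function in $S$ which equals the distribution function of $\mu$ on the real axis and has zero normal derivative on the other side. Reflection in that side shows that $V_\mu$ exists and is unique. The next lemma is an instance of the familiar principle that spreading out a positive charge lowers its energy.

**LEMMA 5.** *Let $a>0$ and $0<p<q$, and let $\nu$ be the image of $\mu$ under $\sigma_q\circ\sigma_p^{-1}$. If $V_\mu$ has finite energy, then $V_\nu$ has strictly smaller energy.*

*Proof.* On the line $\operatorname{Im}\sigma=y-\pi/2$, the two partial derivatives of $V_\mu$ have Fourier transforms of moduli

$$|\hat\mu(\theta)|\frac{\cosh\theta y}{\cosh(\pi\theta/2)},\qquad |\hat\mu(\theta)|\frac{|\sinh\theta y|}{\cosh(\pi\theta/2)}.$$

Plancherel's theorem and the expansion $\theta^{-1}\tanh(\pi\theta/2)=\frac4\pi\sum_{j=1,3,\dots}(j^2+\theta^2)^{-1}$ give

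$$\iint_S|\nabla V_\mu|^2=\frac1{2\pi}\int_{-\infty}^\infty|\hat\mu(\theta)|^2\,\frac{\tanh(\pi\theta/2)}\theta\,d\theta=\frac1\pi\iint\log\coth\frac{|s-t|}2\,d\mu(s)\,d\mu(t).\tag{14}$$

The last kernel decreases strictly with $|s-t|$. It is therefore enough to prove that $\sigma_q'>\sigma_p'$, for then $\sigma_q\circ\sigma_p^{-1}$ strictly increases all distances.

By (11),

$$\frac1{Z_p'(u)}=\int_u^\infty\left(\frac{\cosh u}{\cosh t}\right)^pdt,$$

so $Z_q'>Z_p'$ on $(0,\infty)$. Since $Z_q(0)=Z_p(0)=0$, also $Z_q>Z_p$ and $\sigma_q>\sigma_p$. Put $h(s)=Z_{2a}(\operatorname{arcosh}e^s)$, so that $h\circ\sigma_p=Z_p$. A change of variable in (11) gives

$$\frac1{h'(s)}=\int_0^\infty e^{-2at}\left(\frac{1-e^{-2s}}{1-e^{-2s-2t}}\right)^{1/2}dt,$$

which increases with $s$. Consequently

$$\sigma_q'=\frac{Z_q'}{h'(\sigma_q)}>\frac{Z_p'}{h'(\sigma_p)}=\sigma_p'.$$

## Proof of the Main Theorem

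Let $p_0<p<q$. It will first be shown that

$$x_k(q)>x_k(p),\qquad k=1,\dots,n,\tag{15}$$

in each of the following two situations. In both, one parameter is allowed to vary with the exponent, because this is needed for (i).

(A) The number $b<0$ is fixed, and either $a=0$ or $a$ equals half the exponent.

(B) The number $a>0$ is fixed, and either $b\le0$ is fixed or $b$ equals half the exponent.

Let $U$ be the potential of $(x_k(p),1)$ and $(-\infty,-1)$. The capacity of $(x,1)$ and $(-\infty,-1)$ decreases strictly with $x$. Hence (15) will follow if the capacity for the exponent $q$ is less than the energy of $U$.

In situation (A), regard $U$ as a function on the domain (12). By the corollary to Lemma 3, the domain for $q$ is obtained by moving the upper side strictly outward. On that side $U=1$. Extend $U$ by the value $1$ to the added region. The two domains coincide for $v<(n-\frac12)\pi$, and $x_k$ corresponds to $i(k-\frac12)\pi$ in both. The extension is therefore admissible for the exponent $q$, and has the same energy as $U$. It is constant on a nonempty open set, so it is not the potential. Dirichlet's principle gives (15).

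In situation (B), an admissible function on the domain (6) for the exponent $q$ is built in two parts. For $\eta>0$, regard $U$ as a function on $D_p(0,b)$. If $b<0$, extend it by $1$ as above; otherwise this domain is the same for both exponents. Transfer the result by $Z_q$. The energy in $\eta>0$ is unchanged.

For $\eta<0$, regard $U$ as a function on the strip $S$. It vanishes on the negative real axis, and has zero normal derivative on $\operatorname{Im}\sigma=-\pi/2$. By Lemma 4 it rises continuously and monotonically from $0$ to $1$ on the positive real axis. Hence $U=V_\mu$ for some probability measure $\mu$ without atoms. Replace $U$ on $E$ by the function $V_\nu$ of Lemma 5. This strictly reduces the energy. Moreover

$$V_\nu(\sigma_q(u))=V_\mu(\sigma_p(u)),\qquad u>0,$$

so the two parts agree along $\eta=0$. Their common values there are real analytic, so the combined function is locally Lipschitz. It tends to $0$ on $(x_k(q),1)$ and to $1$ on $(-\infty,-1)$, with at most finitely many exceptions. It is therefore admissible, and (15) follows again.

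To prove (i), let $\alpha=\beta$ and $n=2m+e$, where $m\ge1$ and $e$ is $0$ or $1$. By uniqueness,

$$P(x)=2^{-m}x^eQ(2x^2-1)$$

with $Q$ monic of degree $m$. The substitution $y=2x^2-1$ shows that $Q$ is minimal for the weight $(1-y)^\alpha(1+y)^{(ep-1)/2}$, whose parameters are $(a,ep/2)$. If $a>0$ this is situation (B), and the zeros of $Q$ increase strictly with $p$. If $a<0$, the reflection $y\mapsto-y$ produces situation (A), and the zeros of $Q$ decrease strictly. This proves (i).

The sufficiency in (ii) is situation (A) if $a=0$, and situation (B) if $a>0$. For the necessity, recall that $P\to2^{1-n}T_n$ as $p\to\infty$, by Pólya's theorem [8], which holds for any finite measure with support $[-1,1]$. If all the zeros increase, then

$$x_1(2)<\cos\frac\pi{2n},\qquad x_n(2)<-\cos\frac\pi{2n}.$$

For $p=2$, $P$ is a Jacobi polynomial. By the Mehler–Heine formula [9, Section 8.1],

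$$n\arccos x_1(2)\to j_\alpha,\qquad n\arccos(-x_n(2))\to j_\beta$$

as $n\to\infty$, where $j_\gamma$ is the first positive zero of the Bessel function of order $\gamma$. Thus $j_\alpha\ge\pi/2\ge j_\beta$. Now $j_{-1/2}=\pi/2$, and $j_\gamma$ increases strictly for $\gamma>-1$ [10, Section 15.6]. Hence $\alpha\ge-\frac12\ge\beta$.

For (iii), use the intervals $J_0=(x_k,1)$ and $J_1=(-1,x_{k+1})$. The automorphisms of $\mathbf H$ which fix $\pm1$ act as translations of $\operatorname{artanh}x$. So $\operatorname{cap}(J_0,J_1)$ depends only on the gap $\operatorname{artanh}x_k-\operatorname{artanh}x_{k+1}$, and decreases strictly with it. In the domain (12), $J_0$ and $J_1$ are the parts of the boundary segment on $u=0$ which lie below $i(k-\frac12)\pi$ and above $i(k+\frac12)\pi$ respectively.

If $a,b\ge0$ and $p\ge2\max(a,b)$, the corollary to Lemma 3 gives $D_q(a,b)\subset D_p(a,b)$. The difference has interior points, because $a$ and $b$ are not both zero. The potential on the larger domain restricts to an admissible function on the smaller, and the restriction has strictly less energy. Hence the gap is strictly greater for $q$ than for $p$. If $a,b\le0$, the inclusion is reversed for all $q>p>p_0$, and so is the conclusion. Q.E.D.

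*Note.* For unequal $\alpha,\beta>-\frac12$, the Theorem controls the gaps rather than the individual zeros, and does so only for $p\ge2\max(\alpha,\beta)+1$. Whether (iii) extends to smaller $p$ is not decided here.
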